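# Estimating the Model Error after Arbitrary Variable Selection: Minimax Rates and Honest Confidence Ellipsoids in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the data reveal the error of a regression estimator computed from those same data. The setting is the Gaussian linear model with known variance and a fixed design of rank $d$. The estimator is arbitrary, so it may be discontinuous and tuned in any way. Let $\rho$ be the distance between the fitted and true mean vectors, in units of the noise level.

We show that $\rho$ can be estimated with vanishing relative error whenever $\rho/d^{1/4}\to\infty$, and that this threshold cannot be lowered. For fixed $\eta>0$ and a fixed confidence level, every estimator is therefore the center of an honest confidence ellipsoid whose radius is, with high probability, at most $(1+\eta)\rho+O(d^{1/4})$. In the worst case over estimators, the minimax $L_p$ error for $\rho$ has exact order $d^{1/2}(d^{-1/2}\log d)^{1/p}$ when $p>4$. For $p=2$ we locate it between $d^{1/3}$ and $d^{3/8}$. These upper bounds are existence results.

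If the estimator is run on a slightly perturbed response, an explicit ellipsoid has radius only $O(d^{1/4})$ above the realized error. This order is optimal, and for some estimators it is unattainable without the perturbation. Finally, for full column rank and large $d$, we construct a randomized ellipsoid that is never larger than the least squares ellipsoid and always has higher coverage. With high probability it is centered at the selected fit, and much smaller, when that fit is sparse and accurate.

**Abbreviated Title:** Model Error after Variable Selection.

**AMS 2020 subject classifications:** 62J05, 62F25, 62C20.

**Key words and phrases:** Best subset; honest confidence region; loss estimation; penalized least squares; SCAD.

## 1 Introduction

A fitted model is of limited use without a statement of its accuracy. After variable selection such a statement is hard to obtain, because the same noise determines both the model and its coefficients. R. Li (2001), like Fan and Li (2001), approached the problem through nonconvex penalized least squares. That report established an oracle property, proposed a sandwich formula for standard errors, and compared procedures by their model error. Its local asymptotics also showed that deleting small coefficients can create a bias that is not negligible. Pötscher (2009) proved that, in fixed dimension, honest confidence sets based on consistently sparse estimators are of larger order than the classical ones.

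Consider the linear model

$$\mathbf y=\mathbf X\beta+\mathbf e,\qquad \mathbf e\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\sigma$ is known and $\mathbf X$ is fixed, of rank $d\ge2$. Except in Section 5, $\mathbf X$ may have more columns than rows. For a measurable estimator $\widehat\beta$, put

$$\rho=\|\mathbf X(\widehat\beta-\beta)\|/\sigma .$$

Thus $\sigma^2\rho^2/n$ is the realized model error on the given design. A confidence ellipsoid with center $\widehat\beta$ and radius $\widehat r$ is the set $\{b:\|\mathbf X(b-\widehat\beta)\|\le\sigma\widehat r\}$. It is *honest* if its coverage is at least $1-\alpha$ at every $\beta$. The least squares ellipsoid has radius about $\sqrt d$, whereas a good selection procedure may have $\rho\ll\sqrt d$.

Earlier work on assessing $\rho$ falls into three groups.

The first group restricts the estimator. Stein (1981) treated weakly differentiable estimators; see Fourdrinier and Wells (2012) for a review. Bellec and Zhang (2021) controlled the error of Stein's estimate through the Jacobian of the fit. Such results do not cover best subset selection, stepwise regression, or tuning rules that make the fit jump. K.-C. Li (1989) showed that an honest radius cannot be of smaller order than $d^{1/4}$. Beran and Dümbgen (1998), Baraud (2004) and Cai and Low (2006) built adaptive balls around estimators designed for that purpose. Cai and Guo (2018) studied loss estimation for rate-optimal sparse estimators under random design.

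The second group splits the sample (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013; Zhou, Li and Zhou, 2019). This permits any procedure, but the guarantee concerns a fit to part of the data.

The third group perturbs the response to estimate a risk or a prediction error (Breiman, 1992; Ye, 1998; Ramani, Blu and Unser, 2008; Tian, 2020; Oliveira, Lei and Tibshirani, 2024). To our knowledge, these papers do not bound the realized error uniformly over all estimators.

We place no condition on $\widehat\beta$ or $\beta$, and obtain four results.

First, $\rho$ can be estimated with vanishing relative error as soon as $\rho\gg d^{1/4}$. This is the threshold that already applies to a constant estimator. Instability in the sense of Breiman (1996) therefore does not change the range in which the model error can be assessed to first order.

Second, allowing arbitrary estimators does change the finer rates. We determine the minimax $L_p$ rate for $p>4$, including its logarithmic factor. We also exhibit an estimator for which every estimate of $\rho$ is off by order $d^{1/3}$ with probability bounded away from zero.

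Third, this obstruction disappears after a perturbation that changes the law of the estimator by an arbitrarily small fixed amount in total variation. A bounded number of runs then gives an honest radius within $O(d^{1/4})$ of the realized error.

Fourth, for full column rank and large $d$, a sparse fit can be used as the center of an ellipsoid that dominates the least squares ellipsoid. Brown (1966), Joshi (1967) and Hwang and Casella (1982) obtained domination by recentering at shrinkage estimators.

The statistics in the first two results come from a minimax argument, and we have no algorithm for them. We do not determine the exact $L_2$ rate. We also do not treat unknown variance, non-Gaussian errors, or intervals for single coefficients.

Section 2 contains two inequalities for posterior distributions. Section 3 derives the rates. Section 4 gives the computable ellipsoid, and Section 5 proves domination.

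## 2 Concentration of Posterior Distances

Let $\mathbf U$ be an $n\times d$ matrix whose columns are an orthonormal basis of the column space of $\mathbf X$. Write

$$z=\mathbf U^T\mathbf y/\sigma=\theta+\varepsilon,\qquad \theta=\mathbf U^T\mathbf X\beta/\sigma,\qquad\varepsilon\sim N(0,I_d).$$

The least squares residual $\omega$ is independent of $z$ and has a known law. An estimator corresponds to a map $\delta=\delta(z,\omega)=\mathbf U^T\mathbf X\widehat\beta/\sigma$, and $\rho=\|\delta-\theta\|$. We usually suppress $\omega$. Put $W=\|\varepsilon\|^2-d$, so that $EW^2=2d$. The letters $c,C$ denote positive constants that depend only on their subscripts.

In this section $\theta$ has a prior with finite support. Define

$$m=E(\theta|z),\quad \xi=\theta-m,\quad A=E(\xi\xi^T|z),\quad x=\operatorname{tr}A,\quad Q=\operatorname{Var}(\|\xi\|^2|z).$$

Note that $x\le E(\|\varepsilon\|^2|z)$. Related concentration results for general priors average over the noise level or over a perturbation (Barbier, 2021; El Alaoui and Montanari, 2022). We need bounds at one fixed noise level, with weights adapted to the size of $x$.

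**Proposition 2.1** *Let $\psi$ be concave and twice continuously differentiable on $[0,\infty)$, with $0\le\psi'\le1$. Then*

$$E\{\psi'(x)Q\}+E\{\psi'(x)\|A\|_F^2\}\le C\left[d+\sqrt d\,\{E\psi(x)^2\}^{1/2}\right].\tag{2.1}$$

**Proof.** Let $f$ be the marginal density of $z$. Then $\nabla f/f=m-z$ and $\Delta f/f=E(W|z)$. The derivatives of $\log f(z)+\|z\|^2/2$ are the posterior cumulants of $\theta$. Hence

$$\nabla x=E(\|\xi\|^2\xi|z),\qquad \Delta x=Q-2\|A\|_F^2 .$$

These functions are bounded, so we may integrate by parts. Put $I=E\{\psi(x)W\}=\int\psi(x)\Delta f$. Integrating once and then twice gives

$$I=E\{\psi'(x)\langle\nabla x,z-m\rangle\}=E\{\psi'(x)(Q-2\|A\|_F^2)+\psi''(x)\|\nabla x\|^2\}.\tag{2.2}$$

Since $\varepsilon=(z-m)-\xi$, we have $\operatorname{Cov}(\|\xi\|^2,W|z)=Q-2\langle\nabla x,z-m\rangle$. The first equality in (2.2) now yields

$$E\{\psi'(x)Q\}=E\{\psi'(x)\operatorname{Cov}(\|\xi\|^2,W|z)\}+2I\le\tfrac12E\{\psi'(x)Q\}+\tfrac12EW^2+2I.$$

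Thus $E\{\psi'(x)Q\}\le2d+4|I|$. Because $\psi''\le0$, the second equality in (2.2) gives $2E\{\psi'(x)\|A\|_F^2\}\le2d+5|I|$. Finally, $|I|\le\{2d\,E\psi(x)^2\}^{1/2}$. ∎

Put $R=\sqrt d$. The choices $\psi(x)=x$ and $\psi(x)=R\log(1+x/R)$ give

$$E\|A\|_F^2\le Cd^{3/2},\qquad E\{Q/(x+R)\}\le C\sqrt d\log d.\tag{2.3}$$

Here we used $Ex^2\le E\|\varepsilon\|^4$ for the first bound. For the second we used $Ex\le d$ and the concavity of $t\mapsto\log^2(e+t)$.

The next bound allows a direction chosen after seeing the data.

**Proposition 2.2** *For every unit vector $u=u(z,\omega)$ and $0<t\le12\sqrt d$,*

$$P(|\langle u,\xi\rangle|>t)\le Cd^{3/2}t^{-4}\log d .$$

**Proof.** Let $v(s)$ be the Bayes risk for $\theta$ when the noise variance is $s$. It is smooth in $s$. The risk of the Bayes rule for variance $s$, viewed as a function of the true variance, lies above $v$ and touches it at $s$. Differentiating the Gaussian density therefore gives

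$$v'(s)=E(\|\xi_s\|^2W)/(2s),$$

where $\xi_s$ is the error of that rule. Since $E\|\xi_s\|^4\le16s^2E\|\varepsilon\|^4$, we obtain $v'(s)\le Cd^{3/2}$.

Put $\tau=32t^{-2}\log d$. If $\tau>1/2$, the claim is trivial. Otherwise write

$$z_0=\theta+\sqrt{1-\tau}\,\varepsilon_1,\qquad z=z_0+\sqrt\tau\,\varepsilon_2,$$

with independent standard normal vectors $\varepsilon_1,\varepsilon_2$. Let $m_0=E(\theta|z_0)=E(\theta|z_0,z,\omega)$. Then

$$E\|m_0-m\|^2=v(1)-v(1-\tau)\le C\tau d^{3/2}.$$

The vector $\varepsilon^\perp=\sqrt\tau\varepsilon_1-\sqrt{1-\tau}\varepsilon_2$ is independent of $(z,\omega)$, so $N=\langle u,\varepsilon^\perp\rangle$ is standard normal. Also, $\theta+\{(1-\tau)/\tau\}^{1/2}\varepsilon^\perp$ is a function of $(z_0,z)$. It follows that

$$|\langle u,\theta-m_0\rangle|\le\tau^{-1/2}|N-E(N|z_0,z,\omega)|.$$

By the Cauchy–Schwarz and Jensen inequalities, $N-E(N|z_0,z,\omega)$ has moment generating function at most $e^{2\lambda^2}$. Consequently,

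$$P(|\langle u,\xi\rangle|>t)\le2e^{-\tau t^2/32}+4t^{-2}E\|m_0-m\|^2\le2/d+Cd^{3/2}t^{-4}\log d.$$

The first term is absorbed because $t\le12\sqrt d$. ∎

## 3 Rates for Estimating the Model Error

### 3.1 Upper bounds

The following version of the minimax theorem removes the prior.

**Lemma 3.1** *Fix $\delta$, $0<a\le1$, $p\ge2$ and $B>0$. Suppose that for each finitely supported prior some statistic $T$ has $E|T-\rho^a|^p\le B$. Then some statistic $T$ has $\sup_\theta E_\theta|T-\rho^a|^p\le2B$.*

**Proof.** Write $T=\|\delta-z\|^a+S$, and let $r_\theta(S)$ be the risk. The target $\rho^a-\|\delta-z\|^a$ is bounded in absolute value by $\|\varepsilon\|^a$. Each $r_\theta$ is convex in $S$ and, by Fatou's lemma, lower semicontinuous on $L^2(P_0)$.

For a finite set $F$ containing $0$, let

$$\mathcal K_F=\{S:r_\theta(S)\le2B\ \text{ for all }\theta\in F\}.$$

This set is convex, closed and bounded in $L^2(P_0)$, hence weakly compact.

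Suppose it were empty. Separation in $\mathbb R^F$ would give a prior $\pi$ on $F$ under which every $S$ with finite risks on $F$ has average risk at least $2B$. Apply the hypothesis to $\frac34\pi+\frac14\operatorname{Unif}(F)$. It gives an $S$ with finite risks on $F$ and $\pi$-average risk at most $4B/3$, a contradiction.

The sets $\mathcal K_F$ therefore have the finite intersection property, and so have a common point. ∎

**Theorem 3.1** *In model (1.1), each of the following holds for every design of rank $d\ge2$ and every estimator $\widehat\beta$.*

*(i) For $0<a<1/2$, there is a statistic $T$ with $\sup_\beta E(T-\rho^a)^2\le C_ad^{a/2}$.*

*(ii) For $p>4$, there is a statistic $T$ with $\sup_\beta E|T-\rho|^p\le C_pd^{(p-1)/2}\log d$.*

*(iii) There is a statistic $T$ with $\sup_\beta E(T-\rho)^2\le Cd^{3/4}$.*

**Proof.** By Lemma 3.1, we may fix a finitely supported prior. Put $b=\delta-m$, $L=\rho^2$ and $\bar L=E(L|z,\omega)=x+\|b\|^2$. Then

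$$L-\bar L=(\|\xi\|^2-x)-2\langle b,\xi\rangle.\tag{3.1}$$

For $0<a\le1$, take $T=(\bar L+R)^{a/2}$ and put $Y=|(L+R)^{a/2}-T|$. We have

$$|T-\rho^a|\le Y+R^{a/2},\qquad Y\le|L-\bar L|(\bar L+R)^{a/2-1}.$$

Since $b^TAb\le\bar L\|A\|_F$, (3.1) gives

$$EY^2\le2E\frac{Q}{(x+R)^{2-a}}+8E\frac{\|A\|_F}{(x+R)^{1-a}}.\tag{3.2}$$

To prove Part (i), take $\psi(0)=0$ and $\psi'(x)=\{R/(x+R)\}^{2-2a}$. Then $0\le\psi\le R/(1-2a)$, so the right side of (2.1) is at most $C_aR^2$. By (3.2),

$$EY^2\le2R^{a-2}E\{\psi'(x)Q\}+8R^{a-1}[E\{\psi'(x)\|A\|_F^2\}]^{1/2}\le C_aR^a .$$

Part (iii) follows from (3.2) with $a=1$ and from (2.3).

To prove Part (ii), take $a=1$. Let $u=b/\|b\|$, or any unit vector if $b=0$. By (3.1),

$$Y\le\frac{|\|\xi\|^2-x|}{\sqrt{x+R}}+2|\langle u,\xi\rangle|.$$

Chebyshev's inequality, (2.3) and Proposition 2.2 give

$$P(Y>t)\le Cd^{3/2}t^{-4}\log d,\qquad 0<t\le12\sqrt d.$$

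Integrating, and using $p>4$, shows that $E\min(Y,12\sqrt d)^p\le C_pd^{(p-1)/2}\log d$.

For the remaining range, note that $Y\le\|\xi\|+\sqrt x$. Hence, for $k\ge2$,

$$(EY^k)^{1/k}\le3(E\|\varepsilon\|^k)^{1/k}\le3\sqrt{d+k}.$$

Taking $k=d$ gives $P(Y>12\sqrt d)\le2^{-d}$. By the Cauchy–Schwarz inequality, this event contributes at most $C_pd^{p/2}2^{-d/2}$ to $EY^p$. ∎

**Corollary 3.1** *For every design of rank $d\ge2$ and every estimator, the following hold.*

*(i) There is a statistic $\widehat\rho$ such that, for $K\ge1$ and $0<\eta\le1$,*

$$\sup_\beta P\left(\rho\ge Kd^{1/4},\ |\widehat\rho/\rho-1|>\eta\right)\le C\eta^{-2}K^{-2/3}.$$

*(ii) For $0<\alpha<1$, there is a statistic $\widehat r$ such that, for every $\beta$ and $0<\eta\le1$,*

$$P\left\{\rho\le\widehat r\le(1+\eta)\rho+C\eta^{-2}\alpha^{-3/2}d^{1/4}\right\}\ge1-\alpha .$$

**Proof.** Take $T$ from Theorem 3.1(i) with $a=1/3$, and put $\widehat\rho=T^3$. The event in Part (i) implies $|T-\rho^{1/3}|\ge\eta K^{1/3}d^{1/12}/7$, so Markov's inequality applies.

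Likewise, $|T-\rho^{1/3}|\le t:=C\alpha^{-1/2}d^{1/12}$ with probability at least $1-\alpha$. Take $\widehat r=(T+t)_+^3$. Part (ii) follows from the convexity bound $(u+v)^3\le(1+\eta)u^3+16\eta^{-2}v^3$ for $u,v\ge0$. ∎

The corollary applies, for example, to SCAD tuned by generalized cross-validation, with the tuning and the optimization algorithm counted as part of the estimator. It does not require the selected model to be correct.

### 3.2 Lower bounds

To show that the rates for arbitrary estimators are slower, we use a prior under which the posterior occasionally splits into two distant parts. It is built from a random code at the capacity of the Gaussian channel. The normal approximation for the information density is standard in that subject (Polyanskiy, Poor and Verdú, 2010).

**Lemma 3.2** *There is a constant $C_0$ such that the following holds for all large integers $V$ and all $C_0\le t\le\frac14\log V$. In the model $z\sim N(\theta,I_V)$, there are a prior, a Borel set $G$, unit vectors $u(z)$ and numbers $w(z)\in[0,1]$ such that*

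*(a) $E\{w(z)1_G(z)\}\ge ct/\sqrt V$;*

*(b) for $z\in G$, we have $w(z)\ge e^{-t}/6$, and every interval of length less than $\sqrt V/2$ misses $\langle u(z),\theta\rangle$ with posterior probability at least $w(z)/2$.*

**Proof.** Let $M=\lfloor2^{V/2}\rfloor$. Given points $a_1,\dots,a_M$, take the equal mixture of $N(0,I_V)$ and the uniform law on these points. Let $\phi$ and $\phi_2$ be the $N(0,I_V)$ and $N(0,2I_V)$ densities, and put

$$\Lambda_i=\frac{\phi(z-a_i)}{M\phi_2(z)} .$$

The posterior is a mixture of $N(z/2,I_V/2)$ and the points $a_i$, with weights proportional to $1$ and $\Lambda_i$. Let $j=j(z)$ maximize $\Lambda_i$, and define

$$G=\Big\{e^{-t}\le\Lambda_j\le1,\ \ \sum_i\Lambda_i\le5,\ \ \|a_j-z/2\|\ge\sqrt V/2\Big\}.$$

Let $w=\Lambda_j/(1+\sum_i\Lambda_i)$, and let $u$ be the direction of $a_j-z/2$.

On $G$ we have $w\ge e^{-t}/6$, and the normal component has weight at least $w$. Under that component, $\langle u,\theta\rangle\le\langle u,z/2\rangle$ with probability $1/2$. On the other hand, $\langle u,a_j\rangle\ge\langle u,z/2\rangle+\sqrt V/2$. This proves (b).

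For (a), draw the $a_i$ independently from $N(0,I_V)$. By symmetry, the average of $E(w1_G)$ over the points is $\frac12P(z\in G,\ j=1)$, computed with $z=a_1+\varepsilon$. Under this law,

$$\log\Lambda_1=\sum_{k=1}^V\left(\frac{z_k^2}4-\frac{\varepsilon_k^2}2\right)+o(1),$$

where the $o(1)$ term is deterministic. The summands are independent and identically distributed, with mean zero and variance $1/2$. By the Berry–Esseen theorem, $P(-t\le\log\Lambda_1\le0)\ge ct/\sqrt V$ when $C_0$ is large enough. Also, $2\|a_1-z/2\|^2$ is $\chi_V^2$, so the distance condition fails with probability at most $e^{-cV}$.

Now condition on $(a_1,z)$. The sum $\sum_{i\ge2}\Lambda_i$ has mean at most one, so it is at most $4$ with probability at least $3/4$. By a change of measure, the expected number of indices $i\ge2$ with $\Lambda_i\ge e^{-t}$ is at most

$$E^*\{\Lambda^{-1}1(\Lambda\ge e^{-t})\},\qquad \Lambda=\frac{\phi(z-a)}{M\phi_2(z)},$$

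where $a\sim N(z/2,I_V/2)$ under $E^*$. Under this law, $-4\log\Lambda$ is a shifted noncentral $\chi^2_V$ variable. Its density is at most $C/\sqrt V$, whatever the value of $z$. The expectation is therefore at most $Ce^t/\sqrt V\le1/4$.

Thus, with conditional probability at least $1/2$, the other points satisfy both requirements. Hence (a) holds on average, and so for some choice of the points. ∎

**Theorem 3.2** *Let $d$ be large and let $\mathbf X$ be any design of rank $d$. The following hold for all statistics $T$, including randomized ones.*

*(i) For $\widehat\beta\equiv0$ and $0<a\le1$, $\ \sup_\beta P(|T-\rho^a|\ge c_ad^{a/4})\ge1/4$.*

*(ii) For some estimator not depending on $T$, $\ \sup_\beta P(|T-\rho|>\sqrt d/40)\ge c\,d^{-1/2}\log d$.*

*(iii) For some estimator not depending on $T$, $\ \sup_\beta P(|T-\rho|>d^{1/3}/40)\ge c$.*

**Proof.** Part (i) is the argument of K.-C. Li (1989). Compare $\theta=0$ with the prior $N(0,d^{-1/2}I_d)$. The two marginal laws have Kullback–Leibler divergence at most $1/4$, and hence total variation distance at most $0.36$. Under the first, $\rho=0$. Under the second, $\rho\ge d^{1/4}/2$ with probability tending to one. The usual testing bound gives the claim.

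For Part (ii), use Lemma 3.2 on a single block, with $V=d$ and $t=\frac14\log d$. For Part (iii), use $\lfloor d/V\rfloor$ independent blocks, with $V=\lceil d^{2/3}\rceil$ and $t=C_0$, and set any remaining coordinates of $\theta$ to zero.

In either case, select the first block whose observation lies in $G$, and extend its vector $u$ by zeros. Define

$$\delta=z+\sqrt d\,u,$$

with $u=0$ if there is no such block.

The posterior factorizes over the blocks. By Lemma 3.2(b), every statistic $S$ satisfies

$$P(u\ne0,\ |S-\langle u,\varepsilon\rangle|>\sqrt V/5)\ge\pi_d .\tag{3.3}$$

In Part (ii), Lemma 3.2(a) gives $\pi_d=cd^{-1/2}\log d$. In Part (iii), we may take $\pi_d=c$, because there are at least $\sqrt V/2$ blocks and each lies in $G$ with probability at least $c/\sqrt V$.

When $u\neq0$, we have $\rho^2=2d+2\sqrt d\langle u,\varepsilon\rangle+W$. Take $S=(T^2-2d)/(2\sqrt d)$. Suppose that $|T-\rho|\le\sqrt V/40$ and $|W|\le d^{2/3}$. Then $\rho\le3\sqrt d$, and

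$$|S-\langle u,\varepsilon\rangle|\le7\sqrt V/80+d^{1/6}/2<\sqrt V/5.$$

Since $P(|W|>d^{2/3})\le2\exp(-cd^{1/3})$, both claims follow from (3.3). ∎

Theorems 3.1 and 3.2 give the following orders for $\sup_{\widehat\beta}\inf_T\sup_\beta(E|T-\rho^a|^p)^{1/p}$.

| Target | Norm | Order |
|---|---|---|
| $\rho^a$, $0<a<1/2$ | $p=2$ | $d^{a/4}$ |
| $\rho$ | $p>4$ | $d^{1/2}(d^{-1/2}\log d)^{1/p}$ |
| $\rho$ | $p=2$ | between $d^{1/3}$ and $d^{3/8}$ |

We conjecture that $d^{1/3}$ is the correct order in the last row, up to logarithms. The estimators in Parts (ii) and (iii) of Theorem 3.2 are artificial, and we do not claim that SCAD behaves like them.

The threshold in Corollary 3.1(i) is also sharp. Fix $K$, let $\widehat\beta\equiv0$, and consider normal priors with variances $2K^2/\sqrt d$ and $8K^2/\sqrt d$ per coordinate. Their marginal laws have bounded divergence, so they cannot be distinguished consistently. Yet with probability tending to one, $\rho$ exceeds $Kd^{1/4}$ under both, and its values differ by a factor tending to two.

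## 4 A Computable Confidence Ellipsoid

Let $0<s\le1$, and let $\zeta\sim N(0,I_d)$ be independent of the data. Run the procedure on the response $\mathbf y+\sigma s\mathbf U\zeta$. This gives

$$\delta^*=\delta(z+s\zeta),\qquad\rho^*=\|\delta^*-\theta\|.$$

Let $\delta_1,\dots,\delta_B$ be pilot fits that, jointly with the data, are independent of $\zeta$. Let $\bar\delta$ be the pilot nearest to $\delta^*$, and put $D=\|\delta^*-\bar\delta\|$. For $\ell\ge1$, set $\nu=2\sqrt{d\ell}+2\ell$ and $\kappa=\sqrt{2\ell}/s$. Define

$$\widehat L=\|z-\delta^*\|^2-d+\frac2s\langle\delta^*-\bar\delta,\zeta\rangle,\qquad\widehat r=5\kappa+(\widehat L+\nu+2\kappa D)_+^{1/2}.\tag{4.1}$$

The statistic $\widehat L$ is a Monte Carlo form of Stein's estimate, as in Ramani, Blu and Unser (2008). The Gaussian independence used below also underlies Tian (2020) and Oliveira, Lei and Tibshirani (2024). Subtracting the nearest pilot is what makes the fluctuations scale with the realized error.

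**Lemma 4.1** *For every $\theta$, with probability at least $1-(B+3)e^{-\ell}$,*

$$\rho^*\le\widehat r\le5\kappa+(\rho^{*2}+5\kappa\rho^*+4\kappa D+2\nu)^{1/2}.\tag{4.2}$$

**Proof.** Expanding the square in (4.1) gives

$$\widehat L-\rho^{*2}=W+\frac2s\langle\delta^*-\theta,\zeta-s\varepsilon\rangle-\frac2s\langle\bar\delta-\theta,\zeta\rangle .$$

The vector $\zeta-s\varepsilon$ is $N(0,(1+s^2)I_d)$ and independent of $(z+s\zeta,\omega)$, hence of $\delta^*$. Each pilot is independent of $\zeta$. Also, $P(|W|>\nu)\le2e^{-\ell}$ (Laurent and Massart, 2000).

Apply the normal tail bound to $\delta^*$ and to each of the $B$ pilots, and use $\|\bar\delta-\theta\|\le\rho^*+D$. With the stated probability,

$$|\widehat L-\rho^{*2}|\le\nu+2\kappa(\sqrt2\rho^*+\rho^*+D)\le\nu+5\kappa\rho^*+2\kappa D.$$

This gives the upper bound in (4.2) directly. It also gives the lower bound, since $(\rho^*-5\kappa)_+^2\le\{\rho^*(\rho^*-5\kappa)\}_+$. ∎

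**Theorem 4.1** *Let $0<\alpha\le1/4$ and $0<\eta\le1$. Take*

$$s^2=\eta/\sqrt d,\qquad B=\lceil1/\alpha\rceil,\qquad\ell=\log\{(B+3)/\alpha\}.$$

*Obtain the pilots by running the procedure on $B$ further independent perturbations of the same size. Then, for every design of rank $d\ge2$, every estimator and every $\beta$:*

*(i) the laws of $\delta^*$ and $\delta$ differ by at most $\eta$ in total variation;*

*(ii) $P(\rho^*\le\widehat r)\ge1-\alpha$;*

*(iii) $P\{\widehat r\le\rho^*+Cd^{1/4}\sqrt{\eta^{-1}\log(1/\alpha)}\}\ge1-2\alpha$.*

**Proof.** The divergence between $N(\theta,(1+s^2)I_d)$ and $N(\theta,I_d)$ is at most $ds^4/4=\eta^2/4$. Part (i) follows from Pinsker's inequality, and Part (ii) from Lemma 4.1.

The fits $\delta^*,\delta_1,\dots,\delta_B$ are exchangeable. With probability at least $1-1/(B+1)$, some pilot is therefore within $\rho^*$ of $\theta$, and then $D\le2\rho^*$. In that case (4.2) gives $\widehat r\le\rho^*+12\kappa+\sqrt{2\nu}$, which proves Part (iii). ∎

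By Part (i), the probability of selecting the correct model changes by at most $\eta$, and so does the probability of any error bound.

The order $d^{1/4}$ in Part (iii) cannot be improved. For $\widehat\beta\equiv0$ the perturbation has no effect. The comparison in the proof of Theorem 3.2(i) then shows that, for large $d$, any honest radius exceeds $d^{1/4}/2$ with probability at least $1/3$ at $\beta=0$.

Nor can the perturbation be omitted. Take the estimator in Theorem 3.2(iii) and a small fixed $\alpha$. At some $\beta$, every honest ellipsoid centered at that estimator has radius above $\rho+d^{1/3}/40$ with probability bounded away from zero.

## 5 Domination of the Least Squares Ellipsoid

Now let $\mathbf X$ have full column rank, and fix $0<\alpha<1$. Let $q^2$ be the upper $\alpha$ quantile of $\chi_d^2$. In canonical form, the least squares ellipsoid is the ball with center $z$ and radius $q=\sqrt d+O_\alpha(1)$.

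We first gain a little coverage near every submodel that omits three variables, using multiple shrinkage in the spirit of George (1986). For a set $J$ of three indices, let $\Pi_J$ be the orthogonal projection of rank three whose kernel corresponds to $\beta_J=0$. Averaging over all $\binom d3$ such sets, define

$$v(z)=\operatorname{ave}_J\frac{\Pi_Jz}{1+\|\Pi_Jz\|^2},\qquad h(z)=\operatorname{ave}_J\frac1{1+\|\Pi_Jz\|^2}.$$

**Lemma 5.1** *For $d\ge d_0(\alpha)$ and every $\theta$, the ball with center $z-d^{-3}v(z)$ and radius $q$ has coverage at least $1-\alpha+d^{-5}h(\theta)$.*

**Proof.** Direct calculation for each $J$, followed by averaging, gives

$$\|v\|^2\le h\le1,\qquad\|\nabla v\|_{\rm op}\le h,\qquad\operatorname{div}v\ge h.$$

Put $\gamma=d^{-3}$ and $H=3d\,h(\theta)$. The inequality $1+\|a+b\|^2\le2(1+\|a\|^2)(1+\|b\|^2)$ shows that, for large $d$,

$$h(\theta)/(3d)\le h(\theta+b)\le H\qquad\text{whenever }\|b\|\le q+1 .$$

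For a unit vector $u$, set

$$k(u)=\langle u,v(\theta+qu)\rangle,\qquad r_u=q+\gamma k(u)-3\gamma^2H.$$

Then $|r_u-q|\le2\gamma$ and $(r_u-q)^2\le3\gamma^2H$. The function $g(r)=r-\gamma\langle u,v(\theta+ru)\rangle$ is increasing, with $g(0)\ge-\gamma$ and

$$g(r_u)\le q-3\gamma^2H+\gamma H|r_u-q|\le q-\gamma^2H.$$

Hence, for $0\le r\le r_u$,

$$\|ru-\gamma v(\theta+ru)\|^2\le(q-\gamma^2H)^2+\gamma^2H\le q^2.$$

The coverage is therefore at least $EF(r_u)$, where $u$ is uniform on the sphere and $F$ is the distribution function of $\chi_d$.

By the divergence theorem, $Ek(u)$ equals $q/d$ times the average of $\operatorname{div}v$ over the ball with center $\theta$ and radius $q$. Thus $Ek(u)\ge d^{-3/2}h(\theta)/4$. Moreover, $c_\alpha\le F'(q)\le C_\alpha$, and $|F''|\le C_\alpha$ on $[q-1,q+1]$. Taylor's formula gives

$$EF(r_u)\ge1-\alpha+h(\theta)\left(c_\alpha d^{-9/2}-C_\alpha d^{-5}\right),$$

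which proves the lemma for large $d$. ∎

Fix $0<\eta\le1$. Compute (4.1) with $s^2=\eta/\sqrt d$, $\ell=\log(4d^{20})$ and the single pilot $\delta=\delta(z)$. Put $\widehat r_0=\widehat r+D$. This requires two runs of the procedure. Define a region $\mathcal C$ as follows.

- If $\widehat\beta$ has at least three zero components, $\|z-\delta\|\le2\sqrt d$ and $\widehat r_0\le q$, let $\mathcal C$ be the ellipsoid with center $\widehat\beta$ and radius $\widehat r_0$.
- Otherwise, let $\mathcal C$ be the ellipsoid of Lemma 5.1.

**Theorem 5.1** *Suppose that $\mathbf X$ has full column rank $d\ge d_0(\alpha)$. For every estimator $\widehat\beta$, the randomized region $\mathcal C$ has the following properties.*

*(i) Its radius never exceeds that of the least squares ellipsoid.*

*(ii) Its coverage exceeds $1-\alpha$ at every $\beta$.*

*(iii) Suppose that at some $\beta$, with probability at least $1-\pi$, the estimator has at least three zero components and $\rho\le r$. Suppose also that*

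$$r_1:=5r+Cd^{1/4}\sqrt{\eta^{-1}\log d}\le\sqrt d/2.$$

*Then, with probability at least $1-2\pi-\eta-d^{-1}$, the region is centered at $\widehat\beta$ and has radius at most $r_1$.*

**Proof.** Part (i) holds by construction.

Let $\mathcal E$ be the event (4.2), so that $P(\mathcal E^c)\le d^{-20}$. On $\mathcal E$, we have $\rho\le\rho^*+D\le\widehat r_0$. Let $\mathcal A$ be the event that the first option is used. On $\mathcal A$, some $J$ has $\Pi_J\delta=0$, and then $\|\Pi_J\theta\|\le2\sqrt d+\|\varepsilon\|$. Consequently,

$$1_{\mathcal A}\le h(\theta)\binom d3\left\{1+(2\sqrt d+\|\varepsilon\|)^2\right\}.$$

By the Cauchy–Schwarz inequality,

$$P(\mathcal A\cap\mathcal E^c)\le Cd^4h(\theta)P(\mathcal E^c)^{1/2}\le Cd^{-6}h(\theta).$$

Together with Lemma 5.1, this bounds the probability of noncoverage by $\alpha-d^{-5}h(\theta)+Cd^{-6}h(\theta)$. This is less than $\alpha$ for large $d$, which proves Part (ii).

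For Part (iii), use $2\sqrt{\kappa D}\le\kappa+D$ and $D\le\rho+\rho^*$ in (4.2). On $\mathcal E$,

$$\widehat r_0\le\rho^*+2D+9\kappa+\sqrt{2\nu}\le2\rho+3\rho^*+Cd^{1/4}\sqrt{\eta^{-1}\log d}.$$

As in Theorem 4.1(i), $P(\rho^*\le r)\ge1-\pi-\eta$. Also, $P(\|\varepsilon\|>3\sqrt d/2)\le e^{-d/8}$, and $q\ge\sqrt d/2$ for large $d$. Outside these exceptional events, all three conditions for the first option hold and $\widehat r_0\le r_1$. ∎

For example, suppose that a procedure has the oracle property at a sequence of coefficient vectors with $k=o(d)$ nonzero components. By this we mean that it equals the least squares fit on the true model with probability tending to one. Let $\eta\to0$ slowly. Then $\mathcal C$ is centered at that fit with probability tending to one. Its squared radius is $O_P(k+\eta^{-1}\sqrt d\log d)$, compared with about $d$ for least squares.

At coefficient vectors where the selection fails, the region remains honest and is no larger than the classical one. This does not conflict with Pötscher (2009), because here the dimension grows.

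## References

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.*, **32**, 528–551.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference*, **10**, 597–623.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, **49**, 1864–1903.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.*, **26**, 1826–1856.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.*, **87**, 738–754.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.*, **24**, 2350–2383.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.*, **37**, 1087–1136.

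Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *Ann. Statist.*, **46**, 1807–1836.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.*, **34**, 202–228.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, **68**, 7423–7426.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, **96**, 1348–1360.

Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.*, **27**, 61–81.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.*, **14**, 188–205.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.*, **10**, 868–881.

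Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.*, **38**, 1868–1875.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, **17**, 1001–1008.

Li, R. (2001). Asymptotics and characterizations of nonconvex penalized least squares estimators. Manuscript, Department of Statistics, Pennsylvania State University.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.*, **41**, 2852–2876.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.*, **18**.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, **56**, 2307–2359.

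Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A*, **71**, 1–18.

Ramani, S., Blu, T. and Unser, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.*, **17**, 1540–1554.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**, 229–253.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.*, **48**, 763–784.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.*, **93**, 120–131.

Zhou, K., Li, K.-C. and Zhou, Q. (2019). Honest confidence sets for high-dimensional regression by projection and shrinkage. arXiv:1902.00535.
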